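# Universal Online Learning at the Noise Floor: Beyond Gradient Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The best universal algorithms for smooth online convex optimization have regret $O(\sqrt{V_T})$, $O(\frac d\alpha\log V_T)$ and $O(\frac1\lambda\log V_T)$ for convex, $\alpha$-exp-concave and $\lambda$-strongly convex losses, where $V_T$ is the gradient variation. We replace $V_T$ in all three bounds by the *noise floor* $N_T$. This is the least energy left in the gradient sequence by any unit-norm linear filter, plus a price for the filter's length. Our algorithm uses one gradient per round, needs smoothness only on the domain, and knows neither the curvature nor the filter.

We always have $N_T\le V_T/2+O(1)$, so the result contains the universal theorem of Yu and Zhao (2026). Even when $V_T$ is linear in $T$, the noise floor is bounded for periodic losses and polylogarithmic for losses with a spectral gap. It can also be polynomially smaller than the error of every gradient predictor. The convex bound is optimal for each filter, up to an absolute constant and the price. We also obtain a bounded sum of regrets in periodic games.

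## 1. Introduction

In online convex optimization (OCO), a learner picks $x_t$ from a compact convex set $\mathcal X\subseteq\mathbb R^d$ in rounds $t=1,\dots,T$. It pays a convex loss $f_t(x_t)$ and is shown $\nabla f_t(x_t)$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$
The worst-case rates are $\sqrt T$ for convex losses, $\frac d\alpha\log T$ for $\alpha$-exp-concave losses and $\frac1\lambda\log T$ for $\lambda$-strongly convex losses (Zinkevich, 2003; Hazan et al., 2007). For smooth losses, a line of work begun by Chiang et al. (2012) replaces $T$ by the gradient variation
$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$

**Universal Online Learning.** A universal algorithm attains all three rates without being told the curvature (van Erven and Koolen, 2016; Wang et al., 2019). After progress by Zhang et al. (2022) and Yan et al. (2023), the optimal rates in $V_T$ were reached by Yan et al. (2024), assuming smoothness on a larger domain. Yu and Zhao (2026, Theorem 2) proved them with smoothness on $\mathcal X$ alone. Other recent work obtains universal bounds without an ensemble (Asgari, 2026; Yang et al., 2026), or extends gradient-variation bounds to intervals and unbounded domains (Xie et al., 2026; Zhao et al., 2026).

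The quantity $V_T$ is the energy of the gradients after one particular filter, the first difference. It is already linear in $T$ when two fixed losses alternate.

**Our Contributions.** We show that one algorithm can compete with all filters at once.

- We prove the three universal bounds with $V_T$ replaced by the noise floor $N_T$ (Theorem 1). Table 1 shows the gain on three families of losses.
- We show that the filter should be normalized by its Euclidean norm. Optimistic methods normalize it by its leading coefficient, and the difference can be polynomial in $T$ (Corollary 1).
- We prove a matching convex lower bound for every filter, and show that the price of a general filter must grow with the dimension (Theorem 2).
- We extend the constant bound on the sum of regrets from fixed games to periodic games (Theorem 3).

The improvement concerns regret. Our algorithm costs more to run than that of Yu and Zhao, as discussed in Section 4.

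| Losses | Yan et al. (2024); Yu and Zhao (2026) | This paper |
|---|---|---|
| General | $\sqrt{V_T}$ / $\log V_T$ | $\sqrt{N_T}$ / $\log N_T$ |
| Periodic, unknown period | $\sqrt T$ / $\log T$ | $1$ / $1$ |
| Unknown spectral gap | $\sqrt T$ / $\log T$ | $\log^3T$ / $\log\log T$ |
| $k$-fold moving average of arbitrary losses | $\sqrt T$ / $\log T$ | $T^{3/(2k+5)}$ / $\log T$ |

*Table 1. Guarantees for convex / curved (exp-concave or strongly convex) losses. Factors independent of $T$ are omitted.*

**Organization.** Section 2 gives definitions and reviews earlier techniques. Section 3 develops the basic method. Section 4 presents the universal algorithm, Section 5 the lower bounds, and Section 6 the application to games. Section 7 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation, Assumptions, and Definitions

Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $\mathcal D_\Psi$ is the Bregman divergence of $\Psi$. The symbols $C$ and $\lesssim$ involve only absolute constants.

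**Assumption 1 (Boundedness).** The diameter of $\mathcal X$ is at most $D$, and $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 2 (Smoothness).** Each $\nabla f_t$ is $L$-Lipschitz on $\mathcal X$.

We use the curvature classes of Yu and Zhao. A loss $f$ is *$\lambda$-strongly convex* if $f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\frac\lambda2\|x-u\|^2$ for all $x,u\in\mathcal X$. It is *$\alpha$-exp-concave* if this holds with $\frac\alpha2\langle\nabla f(x),x-u\rangle^2$ as the subtracted term.

**Definition 1 (Noise floor).** A *filter* of length $m\ge2$ is a unit vector $a=(a_0,\dots,a_{m-1})\in\mathbb R^m$. Its *filtered variation* is
$$V_T(a)=\sum_{t=m}^T\sup_{x\in\mathcal X}\Big\|\sum_{j=0}^{m-1}a_j\nabla f_{t-j}(x)\Big\|^2 .$$
The difference filter $a^\circ=(1,-1)/\sqrt2$ has *price* $p(a^\circ)=1$. Every other filter has price $p(a)=d^2m^6$. With $\kappa=1+LD/G$, the *noise floor* is
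$$N_T=\inf_a\big\{V_T(a)+\kappa^4G^2p(a)\big\},$$
where the infimum runs over filters of all lengths.

Taking $a=a^\circ$ gives $N_T\le V_T/2+\kappa^4G^2$. For linear losses, the minimum of $V_T(a)$ at a fixed length is the least eigenvalue of the Gram matrix of the lagged gradients. In signal processing this eigenvalue estimates the level of white noise (Pisarenko, 1973), which explains the name.

We extend a finite sequence $v=(v_1,\dots,v_n)$ in a Hilbert space by zeros, and write
$$\|v\|^2=\sum_t\|v_t\|^2,\qquad (a*v)_t=\sum_ja_jv_{t-j},$$
$$E_a(v)=\sum_{t=m}^n\|(a*v)_t\|^2,\qquad S(v)=\sum_{t=2}^n\|v_t-v_{t-1}\|^2 .$$

### 2.2 Review of Existing Approaches

**Optimism.** Gradient-variation bounds are usually derived from bounds in the prediction error $\sum_t\|g_t-\hat g_t\|^2$, with $\hat g_t=g_{t-1}$. The predictor can also be learned (Rakhlin and Sridharan, 2013; Cutkosky, 2019), and higher-order predictors give constant regret in games (Liu et al., 2026; Abbadi et al., 2026). A linear predictor corresponds to a filter scaled so that $a_0=1$.

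**Corrected gradients.** Yu and Zhao add a multiple of $x_t-x_{t-1}$ to the gradient. With $x_0=x_1$, the three-point identity gives
$$\sum_t\langle x_t-x_{t-1},x_t-u\rangle\ge\tfrac12S(x)-\tfrac12D^2, \tag{1}$$
so the regret acquires a negative movement term. We use their device twice.

**Correlated hints and alternation.** Hints that are merely correlated with the loss reduce regret on strongly convex domains (Dekel et al., 2017; Bhaskara et al., 2020). In alternating regret, $x_t$ is charged $\ell_t+\ell_{t-1}$, and rates below $\sqrt T$ are possible (Cevher et al., 2023; Hait et al., 2025). The optimal rate there is $\Theta(d\log(1+T/d))$ (Tao and Zheng, 2026; Zhang, 2026).

Alternating regret is the closest precedent we know for regret below the prediction error. Those algorithms know the structure and observe the functions $\ell_t$, and on that structure their rate is better than ours. Our algorithm must discover the structure from single gradients of $f_t$.

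## 3. A General Method for Filtered Variation

In the algorithms and their analysis we rescale so that $D=1$ and $G=1/2$. The theorems are stated in the original units.

Let $\rho_j=\sum_ia_ia_{i+j}$ be the autocorrelation of a filter, so that $|\rho_j|\le1$. Since $a$ is a unit vector,
$$\|a*v\|^2=\|v\|^2+2\sum_{j\ge1}\rho_j\sum_t\langle v_t,v_{t-j}\rangle. \tag{2}$$

**A Toy Example.** Unconstrained gradient descent from the origin, on loss vectors $v_t$, has regret at most $\frac{\|u\|^2}{2\eta}+\frac\eta2\|v\|^2$. Add $\eta\sum_{j\ge1}\rho_jv_{t-j}$ to its decision in round $t$. By (2), the term $\|v\|^2$ becomes $\|a*v\|^2$. The added vector need not be an accurate prediction of anything.

Two obstacles remain: the filter is unknown, and the shifted decision may leave $\mathcal X$.

For the first, note that (2) is linear in $\rho$, so $\rho$ can be learned. Given a memory $M\ge2$, a scale $\mu>0$ and features $\phi_t\in\mathbb R^{M-1}$, set
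$$c_1=0,\qquad c_{t+1}=\operatorname{clip}_{[-4,4]}\Big(c_t-\frac{\phi_t}{4M\mu}\Big), \tag{3}$$
where clipping acts on each coordinate.

**Lemma 1.** Let $\psi_1,\dots,\psi_n$ lie in a Hilbert space and satisfy $\|\psi_t\|^2\le\mu$. Suppose that
$$|\phi_{t,j}-\langle\psi_t,\psi_{t-j}\rangle|\le\frac{\|\psi_t\|\,\|\psi_{t-j}\|}{16M}\qquad(1\le j<M).$$
Then every filter of length at most $M$ satisfies
$$\|\psi\|^2+\sum_t\langle c_t,\phi_t\rangle\le2\|a*\psi\|^2-\tfrac12\|\psi\|^2+32M^2\mu .$$

For the second obstacle, we smooth the projection with Laplace noise and replace the shift by a reweighting of the noise. Smoothing a potential, and exploiting the multiplicative stability of such noise, are known techniques (Kalai and Vempala, 2005; Abernethy et al., 2014, 2019). Here they make the Hessian of the potential nearly constant over $M$ rounds, so that (2) holds approximately in the local norm.

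> **Algorithm 1: $\mathsf{Filter}(z,\eta,B)$**, with center $z\in\mathcal X$, step $\eta>0$ and budget $B\ge1$.
>
> In round $t$ it outputs $w_t$ and then receives $v_t$ with $\|v_t\|\le1$. Put
> $$\theta_t=-\sum_{s\le t}v_s,\qquad P(\theta)=\Pi(z+\eta\theta),\qquad M=\lfloor(B/d^2)^{1/4}\rfloor .$$
>
> If $M\le1$, output $w_t=P(\theta_{t-1}-v_{t-1})$.
>
> If $M\ge2$, put $\sigma=16M^2$ and let $\xi\in\mathbb R^d$ have density $q(\xi)\propto e^{-\|\xi\|/\sigma}$. Output
> $$w_t=\mathbb E\Big[\Big(1+\frac{\langle\xi,s_t\rangle}{\sigma\|\xi\|}\Big)P(\theta_{t-1}+\xi)\Big],\qquad s_t=\sum_{j=1}^{M-1}c_{t,j}v_{t-j}.$$
> Then update $c_t$ by (3), with $\mu=\eta$ and
> $$\phi_{t,j}=\mathbb E\Big[\frac{\langle\xi,v_{t-j}\rangle}{\sigma\|\xi\|}\,\langle v_t,P(\theta_{t-1}+\xi)\rangle\Big].$$

Since $\|s_t\|\le4M\le\sigma$, the weights defining $w_t$ are nonnegative. They have mean one by symmetry. Hence $w_t\in\mathcal X$.

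**Proposition 1.** For every input sequence $v_1,\dots,v_n$, every $u\in\mathcal X$ and every filter with $p(a)\le B$, Algorithm 1 satisfies
$$\sum_{t=1}^n\langle v_t,w_t-u\rangle\le\frac{\|u-z\|^2}{2\eta}+\eta\big(300B+4E_a(v)\big).$$

Lemma 1 and Proposition 1 are proved in Appendix A.

## 4. Noise-Floor Universal Online Learning

We use a two-layer ensemble, run on the corrected gradient
$$g_t=\nabla f_t(x_t)+\tfrac12(x_t-x_{t-1}),\qquad x_0=x_1 .$$
Note that $\|g_t\|\le1$. Fix any $z_0\in\mathcal X$.

**Meta Learner.** Each base learner $e$ has a decision $w_{t,e}$, a wealth $W_{t-1,e}>0$ and a stake $\beta_{t,e}\in(0,1/8]$. As in ML-Prod (Gaillard et al., 2014), we set
$$x_t=\frac{\sum_eW_{t-1,e}\beta_{t,e}w_{t,e}}{\sum_eW_{t-1,e}\beta_{t,e}},\qquad r_{t,e}=\langle g_t,x_t-w_{t,e}\rangle,\qquad W_{t,e}=W_{t-1,e}(1+\beta_{t,e}r_{t,e}). \tag{4}$$
This update conserves the total wealth. We drop the index $e$ when discussing one learner.

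**Curved Base Learners.** For each $\epsilon\in\mathcal H=\{2^{-3},2^{-4},\dots\}$ we use surrogates of the kind introduced by van Erven and Koolen (2016) and Wang et al. (2019):
$$h_t^{\rm sc}(w)=\langle g_t,w\rangle+2\epsilon\|w-x_t\|^2,\qquad h_t^{\rm exp}(w)=\langle g_t,w\rangle+2\epsilon\langle g_t,w-x_t\rangle^2 .$$
Each curved learner has constant stake $\epsilon$. It feeds $v_t=\frac12\nabla h_t(w_t)$, which has norm at most $1$, to Algorithm 1.

- *Strongly convex.* There is one learner for each $\epsilon$, with initial wealth $\epsilon$. On the epoch $[2^b,2^{b+1})$, $b\ge0$, it runs a fresh $\mathsf{Filter}(z_b,\frac1{\epsilon2^b},2^{b/2})$. For $b\ge1$, the center $z_b$ is its average decision over the previous epoch, as in Hazan and Kale (2014).
- *Exp-concave.* For $b\ge1$, let $\mathcal Z_b\subseteq\mathcal X$ be a $2^{-b}$-net of size at most $(3\cdot2^b)^d$. There is one learner for each $\epsilon$, $b$ and $z\in\mathcal Z_b$. It has initial wealth $\epsilon2^{-b}/|\mathcal Z_b|$ and runs $\mathsf{Filter}(z,4^{-b},4^b)$.

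These initial wealths sum to less than $1$.

**Convex Base Learner.** Time is divided into levels $k=1,2,\dots$. Put $R=2^k$. When level $k$ starts, the previous convex learner is deleted and a new one enters with wealth $2^{k-1}$. It runs $\mathsf{Filter}(z_0,1/R,R^2)$ on
$$v_t=\tfrac12(g_t+w_t-w_{t-1}),$$
where $w_t-w_{t-1}$ is read as $0$ in the first round of the level.

A constant stake would leave a term of order $\sum_tr_t^2/R$ in the meta regret, with no curvature to cancel it. We therefore apply the method of Section 3 to the stake as well:
$$\beta_t=\frac1{32R}\Big(1-\frac1{8R}\sum_{j=1}^{R-1}c_{t,j}r_{t-j}\Big). \tag{5}$$
Here $r_s=0$ before the level starts, and $c_t$ follows a fresh copy of (3) with $M=R$, $\mu=1$ and $\phi_{t,j}=r_tr_{t-j}$.

> **Algorithm 2.** Start at level $1$. In each round $t$:
> 1. Play $x_t$ from (4), observe $\nabla f_t(x_t)$, and form $g_t$.
> 2. Update all wealths and base learners.
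> 3. If $\max_{u\in\mathcal X}\sum_s\langle g_s,x_s-u\rangle>700R$, where $s$ runs over the rounds of the current level so far, start the next level in round $t+1$.

The algorithm is deterministic, and its only inputs are $\mathcal X$, $D$ and $G$.

**Theorem 1.** Under Assumptions 1 and 2, there is an absolute constant $C$ such that Algorithm 2 satisfies, for every $T$,
$$\mathrm{Reg}_T\le\begin{cases}C\Big(\dfrac{G^2}\lambda+GD\Big)\log\dfrac{2N_T}{G^2}&\text{for $\lambda$-strongly convex losses},\\[3mm] Cd\Big(\dfrac1\alpha+GD\Big)\log\dfrac{2N_T}{G^2}&\text{for $\alpha$-exp-concave losses},\\[3mm] CD\sqrt{N_T}&\text{for convex losses}.\end{cases}$$

In the following corollary, $O(\cdot)$ hides all parameters other than $T$. Both results are proved in Appendix B.

**Corollary 1.** Theorem 1 applies with the following bounds.

1. *Recurrences.* If some fixed filter satisfies $\sum_ja_j\nabla f_{t-j}\equiv0$ for all $t\ge m$, then $N_T=O(1)$. This covers all periodic sequences.
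2. *Spectral gaps.* Suppose $\nabla f_t(x)=\int_{-\pi}^\pi e^{\mathrm i\omega t}\nu_x(d\omega)$, where the $\mathbb C^d$-valued measures $\nu_x$ have total variation at most $F$. If they are all supported on $\{\omega:|\cos\omega-c|\ge\delta\}$ for some $c\in[-1,1]$ and $\delta>0$, then $N_T=O(\log^6T)$.
3. *Moving averages.* Suppose $f_t=2^{-k}\sum_{j=0}^k\binom kj\ell_{t-j}$, where $k\ge1$ and the $\ell_t$ are arbitrary convex losses satisfying Assumptions 1 and 2. Then $N_T=O(T^{6/(2k+5)})$.

We compare Theorem 1 with earlier work in three respects.

① **Regret Bounds.** The choice $a=a^\circ$ recovers Theorem 2 of Yu and Zhao, under the same assumptions and with no added dependence on $d$. In each family of Corollary 1, $V_T$ can be of order $T$.

② **Comparison with Optimism.** In part 3, take $d=1$ and $\ell_t(x)=G\tau_tx$ with independent uniform signs $\tau_t$. Given the past, $\nabla f_t$ has variance $4^{-k}G^2$. Every predictor, linear or not, therefore has expected total squared error at least $4^{-k}G^2T$. A bound in the square root of the prediction error is then of order $\sqrt T$. Theorem 1 gives $O(T^{3/(2k+5)})$ on every realization, without knowing $k$.

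③ **Efficiency.** Algorithm 2 makes one gradient query per round, but it evaluates $d$-dimensional expectations, which we treat as exact. If $T$ is known, it suffices to keep $\epsilon\ge1/T$ and $b=O(\log T)$. This leaves one convex learner, $O(\log T)$ strongly convex learners and $T^{O(d)}$ exp-concave learners. Appendix B.4 justifies the truncation and shows how to replace the nets by averages under log-concave densities.

## 5. Lower Bounds

**Theorem 2.** The following hold for every algorithm, possibly randomized.

1. Let $\mathcal X=[-D/2,D/2]$. For every filter $a$ and every $0<V\le G^2T$, there are linear losses satisfying Assumption 1 with $V_T(a)\le V$ and $\mathbb E\,\mathrm{Reg}_T\ge D\sqrt V/40$.
2. Let $\mathcal X=\{x\in\mathbb R^d_{\ge0}:\|x\|\le1\}$ and $T=3d$. There are linear losses with $G=2$ and $\mathbb E\,\mathrm{Reg}_T\ge\sqrt d/2$ such that, for every $m\ge2$, some filter of length $m$ has $V_T(a)\le18d/m$.

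The proof is in Appendix C.

By part 1 and Theorem 1, the minimax regret under the constraint $V_T(a)\le V$ is $\Theta(D\sqrt V)$ whenever $\kappa^4G^2p(a)\le V\le G^2T$. The constants do not depend on the filter, so the Euclidean normalization is the right one. For example, suppose the $k$-th differences of the gradients have energy at most $U$. In the corresponding range, the minimax regret is
$$\Theta\Big(D\sqrt{U\big/\tbinom{2k}k}\Big).$$
This is exponentially smaller in $k$ than the bound $D\sqrt U$ given by $k$-th order extrapolation.

Part 2 shows that the price of a general filter must be $\Omega(d)$ once its length exceeds a large constant.

## 6. Application to Fast Convergence in Online Games

Consider a two-player zero-sum game whose convex–concave payoff $f_t(x,y)$ may change with $t$. Assume that:

- both strategy sets are compact convex subsets of $\mathbb R^d$ with diameter at most $D$;
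- both partial gradients have norm at most $G$;
- each partial gradient changes by at most $L(\|x-x'\|+\|y-y'\|)$ between $(x,y)$ and $(x',y')$.

Define $V_T(a)$ and $N_T$ from the full gradient of $f_t$, with the supremum taken over pairs $(x,y)$. They depend on the payoffs only.

**Theorem 3.** If both players run Algorithm 2, then $\mathrm{Reg}^x_T+\mathrm{Reg}^y_T\le CD\sqrt{N_T}$. In particular, the sum is $O(1)$ for periodic payoffs of unknown period. Against an arbitrary opponent, a player running Algorithm 2 has regret $O(\sqrt T)$, and $O(\lambda^{-1}\log T)$ if its losses are $\lambda$-strongly convex.

The case of a fixed payoff recovers Theorem 3 of Yu and Zhao. The proof is in Appendix D.

## 7. Conclusion

Universal regret is controlled by the least energy that a unit-norm filter leaves in the gradients, and gradient variation is the case of one filter. Three questions remain open:

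- What is the best price? Its dependence on the dimension lies between $d$ and $d^2$, and we have not optimized the power of $m$.
- Can Theorem 1 be attained with a few projections per round?
- Is there an analogue for dynamic regret?

## References

- Abbadi, Laraki, Mertikopoulos (2026). Constant regret in general games via higher-order optimism. arXiv:2609.04113.
- Abernethy, Jung, Lee, McMillan, Tewari (2019). Online learning via the differential privacy lens. NeurIPS.
- Abernethy, Lee, Sinha, Tewari (2014). Online linear optimization via smoothing. COLT.
- Asgari (2026). Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.
- Bhaskara, Cutkosky, Kumar, Purohit (2020). Online linear optimization with many hints. NeurIPS.
- Cevher, Cutkosky, Kavis, Piliouras, Skoulakis, Viano (2023). Alternation makes the adversary weaker in two-player games. NeurIPS.
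- Chiang, Yang, Lee, Mahdavi, Lu, Jin, Zhu (2012). Online optimization with gradual variations. COLT.
- Cutkosky (2019). Combining online learning guarantees. COLT.
- Dekel, Flajolet, Haghtalab, Jaillet (2017). Online learning with a hint. NeurIPS.
- van Erven, Koolen (2016). MetaGrad: multiple learning rates in online learning. NeurIPS.
- Gaillard, Stoltz, van Erven (2014). A second-order bound with excess losses. COLT.
- Hait, Li, Luo, Zhang (2025). Alternating regret for online convex optimization. COLT.
- Hazan, Agarwal, Kale (2007). Logarithmic regret algorithms for online convex optimization. Machine Learning.
- Hazan, Kale (2014). Beyond the regret minimization barrier. JMLR.
- Kalai, Vempala (2005). Efficient algorithms for online decision problems. JCSS.
- Liu, Farina, Ozdaglar (2026). Constant individual regret in general games. arXiv:2608.31166.
- Pisarenko (1973). The retrieval of harmonics from a covariance function. Geophys. J. R. Astr. Soc.
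- Rakhlin, Sridharan (2013). Online learning with predictable sequences. COLT.
- Tao, Zheng (2026). Optimal alternating regret for online learning and games. arXiv:2608.24731.
- Wang, Lu, Zhang (2019). Adaptivity and optimality: a universal algorithm for online convex optimization. UAI.
- Xie, Wang, Zhao, Zhou (2026). Online learning with gradient-variation interval regret. arXiv:2606.03831.
- Yan, Zhao, Zhou (2023). Universal online learning with gradient variations: a multi-layer online ensemble approach. NeurIPS.
- Yan, Zhao, Zhou (2024). A simple and optimal approach for universal online learning with gradient variations. NeurIPS.
- Yang, Schliserman, Zhao, Koren, Zhang (2026). Revisiting universal online convex optimization. arXiv:2612.49342.
- Yu, Zhao (2026). A simple and unified method for gradient-variation regret. arXiv:2610.26473.
- Zhang (2026). Minimax alternating regret for the experts problem and online convex optimization. arXiv:2608.25182.
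- Zhang, Wang, Yi, Yang (2022). A simple yet universal strategy for online convex optimization. ICML.
- Zhao, Jacobsen, Cesa-Bianchi, Zhao (2026). Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

## Appendix A. Omitted Details in Section 3

### A.1 Elementary Facts about Filters

The function $\sqrt{E_a}$ is a seminorm, and it does not increase when a sequence is restricted to a subinterval. We also have
$$E_a(v)\le\|a*v\|^2\le m\|v\|^2, \tag{6}$$
$$\|a*v\|^2\le E_a(v)+2m^2\quad\text{if all }\|v_t\|\le1, \tag{7}$$
$$\sum_{t=m}^n\Big(\sum_j|a_j|\,\|v_{t-j}-v_t\|\Big)^2\le m^3S(v). \tag{8}$$
Inequality (6) follows from $\sum_j|a_j|\le\sqrt m$. For (7), $E_a$ omits fewer than $2m$ nonzero terms, each at most $m$. For (8), apply Cauchy–Schwarz in $j$ and use $\sum_{t=m}^n\|v_{t-j}-v_t\|^2\le j^2S(v)$.

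Finally, every filter satisfies $m^6\le64\,p(a)$.

### A.2 Proof of Lemma 1

Take the comparator $c=4(\rho_1,\dots,\rho_{M-1})\in[-4,4]^{M-1}$. By (2), the hypothesis, and $\sum_t\|\psi_t\|\|\psi_{t-j}\|\le\|\psi\|^2$,
$$\sum_t\langle c,\phi_t\rangle\le2\big(\|a*\psi\|^2-\|\psi\|^2\big)+\tfrac14\|\psi\|^2 .$$
The hypothesis also gives $\|\phi_t\|^2\le2M\mu\|\psi_t\|^2$. Update (3) is projected gradient descent with step $1/(4M\mu)$, so
$$\sum_t\langle c_t-c,\phi_t\rangle\le2M\mu\|c\|^2+\frac1{8M\mu}\sum_t\|\phi_t\|^2\le32M^2\mu+\tfrac14\|\psi\|^2 .$$
Add the two inequalities, and add $\|\psi\|^2$ to both sides. ∎

### A.3 Proof of Proposition 1

Let
$$\Psi_0(\theta)=\max_{u\in\mathcal X}\Big\{\langle\theta,u\rangle-\frac{\|u-z\|^2}{2\eta}\Big\}.$$
This function is convex and vanishes at $0$. Its gradient is $P$, which is $\eta$-Lipschitz. By the definition of $\Psi_0$,
$$\sum_t\langle v_t,w_t-u\rangle\le\frac{\|u-z\|^2}{2\eta}+\Gamma,\qquad\Gamma:=\sum_t\langle v_t,w_t\rangle+\Psi_0(\theta_n).$$
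It remains to bound $\Gamma$.

**The case $M\le1$.** Here $B<16d^2$, so $a=a^\circ$. Put $\tilde\theta=\theta_{t-1}-v_{t-1}$. Then
$$\langle v_t,w_t\rangle+\Psi_0(\theta_t)-\Psi_0(\theta_{t-1})=\mathcal D_{\Psi_0}(\theta_t,\tilde\theta)-\mathcal D_{\Psi_0}(\theta_{t-1},\tilde\theta)\le\tfrac\eta2\|v_t-v_{t-1}\|^2 .$$
Summing gives $\Gamma\le\eta/2+\eta E_{a^\circ}(v)$.

**The case $M\ge2$.** Now $p(a)\le B$ implies $m\le M$.

*Step 1: the smoothed potential.* Let $\Psi(\theta)=\mathbb E\,\Psi_0(\theta+\xi)$. Jensen's inequality gives $\Psi\ge\Psi_0$. The variable $\|\xi\|$ has a Gamma law with shape $d$ and scale $\sigma$. By smoothness of $\Psi_0$,
$$\Psi(0)\le\tfrac\eta2\mathbb E\|\xi\|^2=\tfrac\eta2\sigma^2d(d+1)\le256\eta B .$$

The Jacobian $J$ of $P$ exists almost everywhere, and is symmetric with $0\preceq J\preceq\eta I$. We can differentiate
$$\nabla\Psi(\theta)=\mathbb EP(\theta+\xi)=\int P(\zeta)q(\zeta-\theta)\,d\zeta$$
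in either form, by dominated convergence. The Hessian $H$ of $\Psi$ therefore satisfies
$$H(\theta)=\int J(\zeta)q(\zeta-\theta)\,d\zeta,\qquad H(\theta)s=\mathbb E\Big[\frac{\langle\xi,s\rangle}{\sigma\|\xi\|}P(\theta+\xi)\Big].$$
Thus $w_t=\nabla\Psi(\theta_{t-1})+H(\theta_{t-1})s_t$ and $\phi_{t,j}=v_t^\top H(\theta_{t-1})v_{t-j}$. Telescoping $\Psi$ gives
$$\Gamma\le256\eta B+\sum_t\big(\mathcal D_\Psi(\theta_t,\theta_{t-1})+\langle c_t,\phi_t\rangle\big). \tag{9}$$

*Step 2: a common Hilbert space.* Extending $v$ by zeros defines $\theta_t$ for all integers $t$. Define linear maps $U_t:\mathbb R^d\to L^2(\mathbb R^d;\mathbb R^d)$ and vectors $\psi_t$ by
$$(U_ts)(\zeta)=\sqrt{q(\zeta-\theta_{t-1})}\,J(\zeta)^{1/2}s,\qquad\psi_t=U_tv_t .$$
Then $\langle U_ts,U_ts'\rangle=s^\top H(\theta_{t-1})s'$ and $\|U_ts\|^2\le\eta\|s\|^2$.

The density satisfies $q(\zeta-\theta')\le e^{\|\theta-\theta'\|/\sigma}q(\zeta-\theta)$ for all $\theta,\theta',\zeta$. By Taylor's formula, this gives
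$$\mathcal D_\Psi(\theta_t,\theta_{t-1})\le\tfrac12e^{1/\sigma}\|\psi_t\|^2\le\|\psi_t\|^2 .$$
Since $\|\theta_{t-1}-\theta_{t-j-1}\|\le j$, it also gives, for $0\le j<M$,
$$\|U_tv_{t-j}-\psi_{t-j}\|\le\big(e^{M/(2\sigma)}-1\big)\|\psi_{t-j}\|\le\frac{\|\psi_{t-j}\|}{16M}. \tag{10}$$
As $\phi_{t,j}=\langle\psi_t,U_tv_{t-j}\rangle$, Lemma 1 applies with $\mu=\eta$. So (9) yields
$$\Gamma\le256\eta B+2\|a*\psi\|^2-\tfrac12\|\psi\|^2+32M^2\eta .$$

*Step 3: returning to $v$.* Write
$$(a*\psi)_t=U_t(a*v)_t+\sum_ja_j(\psi_{t-j}-U_tv_{t-j}).$$
By (10), $\|a*\psi\|\le\sqrt\eta\,\|a*v\|+\|\psi\|/(16\sqrt M)$. Squaring and using (7),
$$2\|a*\psi\|^2\le4\eta E_a(v)+8\eta M^2+\tfrac1{64}\|\psi\|^2 .$$
Hence $\Gamma\le\eta(256B+40M^2+4E_a(v))$. The claim follows because $M^2\le B$. ∎

## Appendix B. Omitted Details in Section 4

### B.1 A Bound in Terms of the Observed Gradients

**Lemma 2.** Run Algorithm 2 on any vectors $g_1,\dots,g_T$ of norm at most $1$. Fix a filter $a$ and put
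$$Z=E_a(g)+m^3S(x)+1024\,p(a).$$
Then for all $u\in\mathcal X$ and $\epsilon\in\mathcal H$,
$$\sum_t\langle g_t,x_t-u\rangle\lesssim\sqrt Z, \tag{11}$$
$$\sum_t\big(\langle g_t,x_t-u\rangle-2\epsilon\|x_t-u\|^2\big)\lesssim\frac1\epsilon\log\frac Z\epsilon, \tag{12}$$
$$\sum_t\big(\langle g_t,x_t-u\rangle-2\epsilon\langle g_t,x_t-u\rangle^2\big)\lesssim\frac d\epsilon\log\frac Z\epsilon. \tag{13}$$

**Proof.** We use $Z\ge16m^6$, $|r_t|\le1$, and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. During level $k$, the total wealth is at most $1+\sum_{j\le k}2^{j-1}=2^k$.

**Convex bound.** We claim that a level with $R^2\ge Z$ does not end by round $T$. Such a level has $R\ge4m^3$. Consider any initial segment of it within the first $T$ rounds. The sums and the sequences $r,v,w$ below refer to this segment.

We first bound the meta regret. Put $\beta=1/(32R)$. By (5), $\beta_t\in[\beta/2,3\beta/2]$ and
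$$\log(1+\beta_tr_t)\ge\beta r_t-4\beta^2\big(r_t^2+\langle c_t,\phi_t\rangle\big).$$
The learner's wealth starts at $2^{k-1}$ and cannot exceed $2^k$, so the left-hand sides sum to at most $1$. Lemma 1 with $\psi=r$, followed by (7), gives
$$\sum_tr_t\le\frac1\beta+4\beta\big(2\|a*r\|^2+32R^2\big)\le37R+\frac{E_a(r)}{4R}.$$
For a window inside the segment,
$$(a*r)_t=\langle(a*g)_t,x_t-w_t\rangle+\sum_ja_j\big\langle g_{t-j},(x_{t-j}-x_t)-(w_{t-j}-w_t)\big\rangle .$$
By (8),
$$E_a(r)\le3\big(E_a(g)+m^3S(x)+m^3S(w)\big)\le3R^2+3m^3S(w).$$
Therefore
$$\sum_tr_t\le38R+\tfrac3{16}S(w). \tag{14}$$

We next bound the base regret. By (6), $E_a(v)\le\frac12E_a(g)+\frac m2S(w)$. Apply (1) to $w$, and then Proposition 1:
$$\begin{aligned}\sum_t\langle g_t,w_t-u\rangle&\le2\sum_t\langle v_t,w_t-u\rangle-\tfrac12S(w)+\tfrac12\\&\le601R+\frac8RE_a(v)-\tfrac12S(w)+\tfrac12\\&\le606R-\tfrac14S(w).\end{aligned}$$
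The last step uses $4m/R\le1/4$. Adding (14) bounds the linearized regret on the segment by $644R<700R$. This proves the claim.

Let $K$ be the level of round $T$. The claim gives $2^K\le2\sqrt Z$. By the stopping rule, level $k$ contributes at most $700\cdot2^k+1$ to the left side of (11). Summing over $k\le K$ proves (11).

It also follows that **no learner's wealth exceeds $2\sqrt Z$** in the first $T$ rounds.

**Strongly convex bound.** Take the strongly convex learner with parameter $\epsilon$. Write $h_t=h_t^{\rm sc}$ and $Q=\sum_t\|x_t-w_t\|^2$. The left side of (12) equals $\sum_t(h_t(x_t)-h_t(u))$.

The wealth bound gives $\sum_t(r_t-\epsilon r_t^2)\le\frac1\epsilon\log(2\sqrt Z/\epsilon)$. Since $\sum_tr_t^2\le Q$,
$$\sum_t\big(h_t(x_t)-h_t(w_t)\big)=\sum_tr_t-2\epsilon Q\le\frac1\epsilon\log\frac{2\sqrt Z}\epsilon-\epsilon Q. \tag{15}$$

For the base regret,
$$h_t(w_t)-h_t(u)=2\big(\langle v_t,w_t-u\rangle-\epsilon\|w_t-u\|^2\big).$$
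Apply Proposition 1 in each epoch. In epoch $b\ge1$, its distance term is $\epsilon2^{b-1}\|u-z_b\|^2$. By Jensen's inequality this is at most $\epsilon\sum_t\|w_t-u\|^2$ over epoch $b-1$, so it cancels. In epoch $0$ the distance term is at most $\epsilon/2$.

We bound the remaining term of Proposition 1 in two ways. Let $Y=\max\{p(a)^2,E_a(v)\}$.

- In every epoch, the filter $a^\circ$ bounds it by $308/\epsilon$.
- If $2^b\ge Y$, the filter $a$ is within budget and bounds it by $(300\cdot2^{-b/2}+4Y2^{-b})/\epsilon$.

Summing over epochs, the base regret is at most $\frac C\epsilon\log(2Y)$.

Now $v_t=\frac12g_t+2\epsilon(w_t-x_t)$, so (6) gives $E_a(v)\le\frac12E_a(g)+8m\epsilon^2Q$. Hence $Y\le Z^2(1+\epsilon^2Q)$. Adding (15), the left side of (12) is at most
$$\frac1\epsilon\Big(C\log\frac Z\epsilon+C\log(1+\epsilon^2Q)-\epsilon^2Q\Big).$$
The last two terms in the parentheses sum to at most an absolute constant. This proves (12).

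**Exp-concave bound.** Write $h_t=h_t^{\rm exp}$, and let $b$ be least with $4^b\ge Z$. Consider a run of $\mathsf{Filter}(z,4^{-b},4^b)$ on an interval within the first $T$ rounds, and put $Q=\sum_tr_t^2$ over that interval.

Here $v_t=\frac12g_t-2\epsilon r_tg_t$, so $E_a(v)\le\frac12E_a(g)+8m\epsilon^2Q$. Convexity of $h_t$, Proposition 1 and $64m\epsilon\le4^b$ give
$$\sum_t\big(h_t(w_t)-h_t(u)\big)\le4^b\|u-z\|^2+604+\epsilon Q .$$
Also $h_t(x_t)-h_t(w_t)=r_t-2\epsilon r_t^2$. Therefore
$$\frac1\epsilon\sum_t\log(1+\epsilon r_t)\ge\sum_t(r_t-\epsilon r_t^2)\ge\sum_t\big(h_t(x_t)-h_t(u)\big)-4^b\|u-z\|^2-604. \tag{16}$$

Apply this over all $T$ rounds, to a learner whose center $z\in\mathcal Z_b$ lies within $2^{-b}$ of $u$. Its initial wealth is at least $\epsilon2^{-b}(3\cdot2^b)^{-d}$, and its final wealth is at most $2\sqrt Z$. Since $2^b\le2\sqrt Z$, inequality (13) follows. ∎

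### B.2 Proof of Theorem 1

Fix a filter $a$ and let $u$ be the best comparator. Put $S=S(x)$ and $N=V_T(a)+\kappa^4p(a)/4$, so that $N\ge1/4$. In our units, $\kappa=1+2L$.

**From observed to true variation.** For $t\ge m$,
$$(a*g)_t=\sum_ja_j\nabla f_{t-j}(x_t)+\sum_ja_j\big(\nabla f_{t-j}(x_{t-j})-\nabla f_{t-j}(x_t)\big)+\tfrac12\sum_ja_j(x_{t-j}-x_{t-j-1}).$$
By smoothness, (6) and (8),
$$\sqrt{E_a(g)}\le\sqrt{V_T(a)}+\tfrac\kappa2m^{3/2}\sqrt S. \tag{17}$$
Since $\kappa^2m^3\le8\kappa^2\sqrt{p(a)}\le16\sqrt N$, we get
$$Z\le2V_T(a)+2\kappa^2m^3S+1024\,p(a)\le4096N+32\sqrt N\,S. \tag{18}$$
Moreover, (1) gives
$$\sum_t\langle\nabla f_t(x_t),x_t-u\rangle\le\sum_t\langle g_t,x_t-u\rangle-\tfrac14S+\tfrac14. \tag{19}$$

**Convex losses.** By (11), (18), (19) and the AM–GM inequality,
$$\mathrm{Reg}_T\le C\sqrt N+CN^{1/4}\sqrt S-\tfrac14S\lesssim\sqrt N. \tag{20}$$

**Curved losses.** For strongly convex losses, take the largest $\epsilon\in\mathcal H$ with $8\epsilon\le\lambda$, and put $\Lambda=1/\epsilon$. The curvature supplies the negative term in (12).

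For exp-concave losses, take the largest $\epsilon\in\mathcal H$ with $8\epsilon\le\alpha$, and put $\Lambda=d/\epsilon$. As in Yu and Zhao, the curvature transfers to the corrected gradient:
$$\tfrac\alpha2\langle\nabla f_t(x_t),x_t-u\rangle^2\ge2\epsilon\langle g_t,x_t-u\rangle^2-\epsilon\|x_t-x_{t-1}\|^2 .$$
This supplies the negative term in (13), at a total cost of $\epsilon S\le S/8$.

By (18), $Z\le4096N(1+S)$. In both cases, (19) and Lemma 2 therefore give
$$\mathrm{Reg}_T\le C\Lambda\big(\log(8N)+\log\Lambda+\log(1+S)\big)-\tfrac18S\lesssim\Lambda\big(\log(8N)+\log\Lambda\big).$$
The last step maximizes over $S\ge0$ and uses $\Lambda\ge8$.

If $\Lambda\le8N$, this is at most $C\Lambda\log(8N)$. If $\Lambda>8N$, the same bound follows from (20), because $\sqrt N\le\Lambda$ and $\log(8N)\ge\log2$. Finally, $1/\epsilon$ is at most $16(1+1/\lambda)$ or $16(1+1/\alpha)$, respectively.

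**Rescaling.** The algorithm does not depend on $a$, so we may take the infimum over filters. The normalized losses are $x\mapsto f_t(Dx)/(2GD)$. Their curvature parameters are $\lambda D/(2G)$ and $2GD\alpha$, their noise floor is $N_T/(4G^2)$, and $\kappa$ is unchanged. Multiplying the normalized regret by $2GD$ gives the theorem. ∎

### B.3 Proof of Corollary 1

**Part 1.** The given filter has $V_T(a)=0$. For period $n$, use $(1,0,\dots,0,-1)/\sqrt2$ of length $n+1$.

**Part 2.** The trigonometric polynomial
$$\chi(\omega)=\big(1-(\cos\omega-c)^2/4\big)^n$$
has $m=4n+1$ real coefficients in the exponential basis. It equals $1$ at $\arccos c$, so its coefficient vector has Euclidean norm at least $m^{-1/2}$. Let $a$ be that vector, normalized. On the support of each $\nu_x$,
$$\Big|\sum_ja_je^{-\mathrm ij\omega}\Big|\le\sqrt m\,e^{-n\delta^2/4}.$$
Thus $V_T(a)\le F^2Tm\,e^{-n\delta^2/2}$. Take $n=\lceil2\delta^{-2}\log T\rceil$.

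**Part 3.** For $n\ge2$, let $A(X)=\big(\sum_{j<n}(-X)^j\big)^k$. It has at most $kn$ coefficients, whose absolute values sum to $n^k$. Their Euclidean norm is therefore at least $n^k/\sqrt{kn}$. Let $a$ be the normalized coefficient vector. We have
$$2^{-k}(1+X)^kA(X)=2^{-k}\big(1-(-X)^n\big)^k,$$
and the absolute values of the coefficients on the right sum to $1$. Hence $V_T(a)\le kG^2Tn^{1-2k}$. The price is $O(n^6)$. Take $n=1+\lceil T^{1/(2k+5)}\rceil$. ∎

### B.4 Remarks on the Pools

**Truncation.** The filter $a^\circ$ has $Z\le10T+1024$, and the bounds of Lemma 2 increase with $Z$. So the lemma needs to be proved only for $Z\le10T+1024$, which uses $b=O(\log T)$. For $\epsilon<1/T$, inequalities (12) and (13) are trivial, because their left sides are at most $T$.

**Replacing the nets.** For each pair $(\epsilon,b)$, spread the initial wealth $\epsilon2^{-b}$ uniformly over all centers $z\in\mathcal X$. Let $W_t(z)$ be the wealth at $z$ relative to its initial value. Define
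$$\Phi_t(u)=\sum_{s\le t}\big(h^{\rm exp}_s(x_s)-h^{\rm exp}_s(u)\big),\qquad\Omega_t(z)=\exp\Big(\epsilon\max_{u\in\mathcal X}\big\{\Phi_t(u)-4^b\|u-z\|^2\big\}\Big),$$
and let $u_t(z)$ be the maximizer. The maximand is jointly concave in $(u,z)$, so $\Omega_t$ is log-concave.

Whenever $W_t(z)>\Omega_t(z)$, discard the excess wealth and restart that learner with center $u_t(z)$. Discarding wealth preserves the upper bounds on the total wealth. For the $b$ used in Lemma 2, we claim that
$$e^{-76}\,\Omega_t\le W_t\le\Omega_t\qquad(t\le T).$$

To see this, let $s$ be the last restart time, or $0$ if there is none. Then $W_s(z)=\Omega_s(z)$, and strong concavity gives, for all $u\in\mathcal X$,
$$\tfrac1\epsilon\log W_s(z)\ge\Phi_s(u)-4^b\|u-z\|^2+4^b\|u-u_s(z)\|^2 .$$
Add (16) on the interval $(s,t]$ with center $u_s(z)$, and maximize over $u$. Since $604\epsilon\le76$, the claim follows.

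The set $(1-2^{-b})u+2^{-b}\mathcal X$ has uniform measure at least $2^{-bd}$, and $\Omega_T\ge e^{\epsilon(\Phi_T(u)-1)}$ on it. Comparing with the total wealth $2\sqrt Z$ proves (13) again. So Theorem 1 holds for this variant.

One may also delete a pair $(\epsilon,b)$ as soon as $\int W_t<e^{-76}\int\Omega_t$, since the pair used in the proof survives. Each remaining pair then enters (4) through averages of bounded functions under a log-concave density. We do not analyze the error of approximating these averages by sampling.

## Appendix C. Omitted Proofs in Section 5

**Part 1 of Theorem 2.** Let $f_t(x)=s\tau_tx$, with independent uniform signs $\tau_t$ and $s=\frac18\sqrt{V/T}\le G$. Since $a$ is a unit vector, $\mathbb EV_T(a)\le s^2T=V/64$. So the event $\mathcal E=\{V_T(a)>V\}$ has probability at most $1/64$.

The regret is
$$\mathrm{Reg}_T=s\sum_t\tau_tx_t+\frac{Ds}2\Big|\sum_t\tau_t\Big| .$$
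The first sum is a martingale. Khintchine's inequality, $\mathbb E|\sum_t\tau_t|\ge\sqrt{T/2}$, gives $\mathbb E\,\mathrm{Reg}_T\ge Ds\sqrt{T/8}$. Each of the two terms has $L^2$ norm at most $Ds\sqrt T/2$. By Cauchy–Schwarz,
$$\mathbb E\big[\mathrm{Reg}_T\mathbf 1_{\mathcal E^c}\big]\ge Ds\sqrt T\Big(\frac1{\sqrt8}-\frac18\Big)\ge\frac{D\sqrt V}{40}.$$
Some sign sequence outside $\mathcal E$ therefore has at least this expected regret.

**Part 2 of Theorem 2.** In rounds $3i-2$, $3i-1$ and $3i$, the loss is a multiple of the $i$-th coordinate. Independently for each $i$, the three multipliers are
$$(1,1,0),\qquad(-1,-1,0),\qquad(-1,1,2)$$
with probabilities $\frac12$, $\frac14$ and $\frac14$.

Given the past, each multiplier has nonnegative mean. Decisions have nonnegative coordinates, so the learner's expected loss is nonnegative.

Let $n_-$ be the number of blocks of the second type. The multipliers sum to $-2$ in those blocks and to $2$ in the others, so the best comparator has loss $-2\sqrt{n_-}$. Hence
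$$\mathbb E\,\mathrm{Reg}_T\ge2\,\mathbb E\sqrt{n_-}\ge\frac{2\,\mathbb En_-}{\sqrt d}=\frac{\sqrt d}2,$$
and some realization of the losses attains this bound.

Each block has generating polynomial $(1+X)h(X)$, with $h\in\{1,-1,-1+2X\}$. Take $a_j=(-1)^j/\sqrt m$. Its polynomial, multiplied by $1+X$, is $(1-(-X)^m)/\sqrt m$, whose coefficient vector has squared norm $2/m$. The coefficients of $h$ have absolute sum at most $3$. So on every realization, each coordinate contributes at most $18/m$ to $V_T(a)$. ∎

## Appendix D. Proofs for Section 6

Fix a filter, define $N$ as in Appendix B.2, and put $S=S(x)+S(y)$. For either player, compare each observed gradient in the window ending at $t$ with the gradient of the same payoff at $(x_t,y_t)$. The argument for (17) gives
$$\sqrt{E_a(g)}\le\sqrt{V_T(a)}+\tfrac\kappa2m^{3/2}\big(\sqrt{S(x)}+\sqrt{S(y)}\big).$$
Thus $E_a(g)\le2V_T(a)+\kappa^2m^3S$, and (18) holds for both players with this $S$. Apply (11) and (19) to each player and add:
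$$\mathrm{Reg}^x_T+\mathrm{Reg}^y_T\le C\sqrt N+CN^{1/4}\sqrt S-\tfrac14S\lesssim\sqrt N .$$
Taking the infimum over filters and rescaling proves the first claim. Periodic payoffs have $N_T=O(1)$, as in Corollary 1.

Against an arbitrary opponent, a player's losses satisfy Assumptions 1 and 2, and their noise floor is $O(T)$. Theorem 1 then gives the individual bounds. ∎
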